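\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Hyp}[1]{$(\mathcal{H}_{#1})$}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Efficient recursive estimation in shape invariant models]
{Efficient recursive estimation in shape invariant models with unknown design and noise}
\author{Claude}
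\date{Autonomous unpublished manuscript}

\begin{abstract}
Several noisy curves, observed at random times, are obtained from one periodic shape by changes of height, translation and scale. We construct a one-pass estimator of these parameters which attains the semiparametric information bound when the shape, the design density and the noise density are all unknown. It is asymptotically normal, and it obeys a law of the iterated logarithm and a quadratic strong law with the same covariance matrix. The design density need not be continuous, and the shape only needs an $L^1$ smoothness $s>1/2$. We prove that for $s<1/2$ no estimator is $\sqrt n$-consistent over the whole model. When the design density is known, a simpler version works for bounded shapes without any smoothness and strictly improves on the Robbins-Monro estimator of Fraysse.
\end{abstract}

\maketitle

\section{INTRODUCTION}

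Heartbeats, yearly temperatures and circadian rhythms all produce curves which repeat a common pattern up to simple deformations. The shape invariant model of Lawton, Sylvestre and Maggio \cite{LSM} describes such data by
\begin{equation}\label{model}
Y_{i,j}=a_jf(X_i-\theta_j)+v_j+\eps_{i,j},\qquad 1\le j\le p,\quad 1\le i\le n,
\end{equation}
where $f$ is an unknown periodic function. We study the estimation of the heights $v_j$, translations $\theta_j$ and scales $a_j$ when the times $X_i$ are random with density $g$ and each observation is read only once.

Off-line $\sqrt n$-consistent estimators are given by H\"ardle and Marron \cite{HM} and by Gamboa, Loubes and Maza \cite{GLM}. Dalalyan, Golubev and Tsybakov \cite{DGT} study efficiency for one symmetric curve in Gaussian white noise. For \eqref{model}, the closest efficiency result is due to Vimond \cite{V}. It concerns an off-line profile likelihood estimator, with Gaussian noise, equidistant times, and a shape whose derivative has an absolutely convergent Fourier series. Schick \cite{Sch} gives a general off-line construction of efficient estimators in regression models with smooth error and covariate distributions.

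Recursive estimation was introduced for one curve by Bercu and Fraysse \cite{BF}, and extended to \eqref{model} by Fraysse \cite{F}. For his Robbins-Monro estimator of $\theta$, Fraysse proves asymptotic normality, a law of the iterated logarithm and a quadratic strong law. He assumes that $g$ is known and smooth and that the first harmonic of $f$ is nonzero. Moreover, $f$ has to be symmetric unless this harmonic is known, and with the step $1/n$ one needs $4\pi\min_j|a_j\int f(x)\cos(2\pi x)dx|>1$. The efficiency discussed in \cite{BF,F} is the best choice of step for one given estimating equation, and the resulting variance can be far above the information bound. In \cite{F2}, the variance of \cite{BF} is recovered for one curve with $g$ unknown, when $f$ and $g$ are twice differentiable. Recent general work on stochastic approximation treats finitely many moment conditions \cite{SGMM,Ng} or partially linear models \cite{CHLZ}, and does not cover \eqref{model}.

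Our first contribution is the information bound of \eqref{model} for a general design and an unknown noise density. The second and main one is a recursive estimator which satisfies the three limit theorems of \cite{F} with this optimal covariance. It uses no knowledge of $f$, $g$ or the noise law, and all the conditions of \cite{F} listed above are removed. In exchange, $f$ must have $L^1$ smoothness $s>1/2$, which allows jumps. The third contribution is that the exponent $1/2$ cannot be lowered. If $g$ is known, as in \cite{F}, no smoothness is needed, and we obtain a strictly smaller variance for every unknown translation.

Several ingredients are borrowed. Efficient recursions built on one-step corrections go back to Fabian \cite{Fab}, and their averaged semiparametric form is used by van der Laan and Lendle \cite{LL}. Reaching efficiency through a growing set of moment conditions is an idea of Chamberlain \cite{Ch} and Newey \cite{N}. We estimate two nuisance functions on separate samples as in Newey and Robins \cite{NR}, and we use wavelet thresholding \cite{DJ} and the median device of \cite{NY}. The negative result follows the lines of Ritov and Bickel \cite{RB} and of Robins \textit{et al.} \cite{RTLV}, where a threshold of the same kind appears for other functionals; see also \cite{HoM}.

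Section 2 lists the hypotheses. Section 3 describes the limiting covariance and Section 4 the estimator. The negative result is stated in Section 5, and Section 6 compares our variances with those of \cite{F}. Sections 7 to 9 contain the proofs, and a martingale lemma is deferred to Section 10.

\section{MODEL AND HYPOTHESES}

We identify $[-1/2,1/2)$ with the circle. Integrals and norms $\|\cdot\|_r$ refer to its Lebesgue measure. Fix $p\ge2$ and write \eqref{model} as $Y_i=m(X_i)+\eps_i\in\R^p$. Let $Z_i=(X_i,Y_i)$, and let $Z=(X,Y)$ be a generic observation with noise $\eps$. The Fourier basis is $e_0=1$ and
\[
e_r(x)=\sqrt2\cos(2\pi rx),\qquad e_{-r}(x)=\sqrt2\sin(2\pi rx),\qquad r\ge1,
\]
so that $e_r'=-2\pi re_{-r}$ for all $r\in\mathbb Z$. We put $f_r=\int fe_r$ and
\[
|f|_s=\sup_{h>0}h^{-s}\|f(\cdot+h)-f\|_1 .
\]
\begin{itemize}
\item[\Hyp1] The $X_i$ are i.i.d. Their density $g$ is bounded and bounded away from zero.
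\item[\Hyp2] The $\eps_i$ are i.i.d., centered and independent of $(X_i)$. Their covariance matrix $\Gamma$ is invertible, and $\E|\eps|^q<\infty$ for some $q\in(2,4]$.
\item[\Hyp3] The shape $f$ is bounded, $f_0=0$, and its least period is $1$, in the sense that $\gcd\{r:f_r\neq0\}=1$.
\item[\Hyp4] $a_1=1$, $\theta_1=0$, and for all $j$, $a_j\ne0$ and $|\theta_j|<1/4$.
\item[\Hyp5] $|f|_s<\infty$ for some $s\in(1/2,1]$.
\end{itemize}
Hypothesis \Hyp5 holds with $s=1$ if $f$ has bounded variation, in particular if $f$ belongs to the periodic Sobolev space $W^{1,2}$. The parameter is
\[
\vt=(v_1,\dots,v_p,\theta_2,\dots,\theta_p,a_2,\dots,a_p)^T\in\R^d,\qquad d=3p-2.
\]
We treat two frameworks at once.
\begin{itemize}
\item[(A)] \Hyp1 to \Hyp5 hold, and $g$ is unknown.
\item[(B)] \Hyp1 to \Hyp4 hold, and $g$ is known.
\end{itemize}
In both, $f$ and the law of $\eps$ are unknown. Symmetry is never required. If $f$ is known to be even, we speak of the \emph{symmetric model}, and the procedure exploits this information.

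\section{THE INFORMATION BOUND}

Let $\bu_1,\dots,\bu_p$ be the canonical basis of $\R^p$. Define $h_{j,0}(x,\vt)=\bu_j$ for $1\le j\le p$, and
\[
h_{j,r}(x,\vt)=e_r(x-\theta_j)\bu_j-a_je_r(x)\bu_1,\qquad j\ge2,\ r\ne0 .
\]
In the symmetric model, add $h_{1,r}(x,\vt)=e_r(x)\bu_1$ for $r<0$. The functionals
\[
F_{j,r}(z,\vt)=\int h_{j,r}(x,\vt)^T(z(x)-v)\,dx
\]
vanish at the true pair $(m,\vt)$. The row vectors $D_{j,r}=-\partial_\vt F_{j,r}(m,\vt)$ act on $t=(t^v,t^\theta,t^a)\in\R^d$, with the convention $t^\theta_1=t^a_1=0$, by
\begin{equation}\label{D}
D_{j,0}\,t=t_j^v,\qquad D_{j,r}\,t=f_rt^a_j-2\pi ra_jf_{-r}t^\theta_j\quad(r\ne0).
\end{equation}
If $f_r\ne0$, the $d$ rows $D_{j,0}$ $(j\ge1)$ and $D_{j,\pm r}$ $(j\ge2)$ are linearly independent. The \emph{linear moments} are the random variables
\[
H_{j,r}=h_{j,r}(X,\vt)^T\eps/g(X).
\]
Next, list the functions $\cos(\xi^Ty)$ and $\sin(\xi^Ty)$, $\xi\in\mathbb Q^p$, as $\rho_1(y),\rho_2(y),\dots$, in such a way that the frequency of $\rho_l$ has norm at most $l$. Put $\mu_l=\E\rho_l(\eps)$, $\nu_l=\E\nabla\rho_l(\eps)$ and $\chi_l(y)=\rho_l(y)-\mu_l-\nu_l^Ty$. The \emph{nonlinear moments} and their rows are
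\[
H^*_{l,r}=e_r(X)\chi_l(\eps)/g(X),\qquad D^*_{l,r}=0,\qquad l\ge1,\ r\ne0 .
\]

Let $(H_\alpha,D_\alpha)$ run over all the moments in framework (A), and over the linear ones in framework (B). For $w\in\R^d$, let $\cA_w$ be the set of finite sums $\sum\gamma_\alpha H_\alpha$ with $\sum\gamma_\alpha D_\alpha=w^T$. It is a nonempty affine subspace of $L^2$, parallel to $\cA_0$. Hence all its elements have the same orthogonal projection on $\cA_0^\perp$. This projection is linear in $w$, and we write it $w^T\psi(Z)$. We set
\[
\Sigma=\E[\psi\psi^T],
\]
and add a superscript $A$ or $B$ when the framework matters. The coordinates of $\psi$ lie in the closed span of the $H_\alpha$, and $H_\alpha\in\cA_{D_\alpha^T}$. Therefore
\begin{equation}\label{psi}
\E[\psi\,|X]=0,\qquad w^T\Sigma w=\inf_{\varphi\in\cA_w}\E\varphi^2,\qquad \E[H_\alpha\psi^T]=D_\alpha\Sigma .
\end{equation}
In particular $\Sigma^A\le\Sigma^B$.

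Let $\Phi$ be the space of $\phi\in L^2$ with $\int\phi=0$, restricted to even functions in the symmetric model. If $f\in W^{1,2}$, define for $t\in\R^d$ and $\phi\in\Phi$ the function $z_{t,\phi}$ with coordinates
\[
(z_{t,\phi})_j(x)=t_j^v+\big(t^a_jf-a_jt_j^\theta f'+a_j\phi\big)(x-\theta_j).
\]

\begin{thm}\label{thbound}
Suppose that \Hyp1 to \Hyp4 hold, that $f\in W^{1,2}$, and that $\eps$ has a density $\mathfrak p$ with $\sqrt{\mathfrak p}\in W^{1,2}(\R^p)$. Let $\ell=-\nabla\mathfrak p/\mathfrak p$ and $J=\E[\ell(\eps)\ell(\eps)^T]$. Then $\psi^A$ is the efficient influence function for $\vt$ when $f$, $g$ and $\mathfrak p$ are unknown. It remains so if $g$ is known, or if the coordinates of $\eps$ are known to be independent, or both. The matrix $\Sigma^A$ is invertible and
\begin{equation}\label{info}
t^T(\Sigma^A)^{-1}t=\min_{\phi\in\Phi}Q(z_{t,\phi}),
\end{equation}
where, with $\bar z=\E z(X)$,
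\[
Q(z)=\bar z^T\Gamma^{-1}\bar z+\E\big[(z(X)-\bar z)^TJ(z(X)-\bar z)\big].
\]
If $\eps$ is Gaussian, then $\psi^B=\psi^A$.
\end{thm}

\begin{thm}\label{thzero}
In either framework, if $f\notin W^{1,2}$, the block of $\Sigma$ associated with the translations is zero.
\end{thm}

\begin{rem}\label{remunif}
In Theorem \ref{thbound}, let $g=1$ and let the coordinates of $\eps$ be independent, with variances $\sigma_j^2$ and Fisher informations $J_j$. As $1$, $f$ and $f'$ are orthogonal, \eqref{info} splits into three blocks. The variances for $v_j$, $a_j$ and $\theta_j$ are respectively
\[
\sigma_j^2,\qquad \frac1{\|f\|_2^2}\Big(\frac1{J_j}+\frac{a_j^2}{J_1}\Big),\qquad
\frac1{\|f'\|_2^2}\Big(\frac1{a_j^2J_j}+\frac1{J_1}\Big).
\]
For Gaussian noise, the third one is the bound of \cite{V}. In the symmetric model, its term $1/J_1$ disappears.
\end{rem}

\section{ESTIMATION OF THE PARAMETERS}

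The recursion uses auxiliary estimates which are renewed at geometric times. For $k\ge1$, let $N=4^k$. The $k$-th generation of these estimates is computed from the three blocks of observations with indices in
\[
\cB_1=(N,2N],\qquad \cB_2=(2N,3N],\qquad \cB_3=(3N,4N].
\]
We usually omit the index $k$. In framework (A), the circle is cut into $K$ equal bins, where $K$ is a power of two such that, for some $\kappa>1/(2s)$ and all large $k$,
\begin{equation}\label{K}
N^\kappa\le K\le N/k^3 .
\end{equation}
The largest power of two not exceeding $N/k^3$ is admissible for every $s>1/2$, so that $s$ need not be known.

\medskip\noindent\textit{First block.} In framework (B), set
\[
\wh m=\sum_{|r|\le k}\Big(\frac1N\sum_{i\in\cB_1}\frac{e_r(X_i)}{g(X_i)}Y_i\Big)e_r .
\]
In framework (A), form $k$ disjoint groups of $\lfloor N/k\rfloor$ observations. On each group compute the regressogram, which equals on each bin the mean of the corresponding $Y_i$, and $0$ on empty bins. For each of its $pK$ Haar coefficients, take a median over the groups, and replace it by zero if its absolute value is at most $\tau=k/\sqrt N$. These coefficients define $\wh m$.

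In both frameworks, a pilot estimate $\wt\vt$ is then obtained as follows. We take $\wt v=\int\wh m$. For $j\ge2$, the pair $(\wt a_j,\wt\theta_j)$ minimizes
\begin{equation}\label{contrast}
\sum_{0<|r|\le k}\Big(\int\wh m_j(x)e_r(x-t)\,dx-b\int\wh m_1e_r\Big)^2
\end{equation}
over $b\in\R$ and $t\in2^{-k}\mathbb Z\cap[-1/4,1/4]$, with a fixed rule for ties.

\medskip\noindent\textit{Second block.} In framework (B), set $\wh\omega=1/g$. In framework (A), let $N_B$ be the number of $i\in\cB_2$ with $X_i$ in the bin $B$, and set
\[
\wh\omega(x)=\frac{N+1}{K(N_B+1)},\qquad x\in B.
\]
For $l\le k$, let $\wh\mu_l$ and $\wh\nu_l$ be the means over $\cB_2$ of $\rho_l(Y_i-\wh m(X_i))$ and $\nabla\rho_l(Y_i-\wh m(X_i))$. Put $\wh\chi_l(y)=\rho_l(y)-\wh\mu_l-\wh\nu_l^Ty$.

\medskip\noindent\textit{Third block.} Call a moment \emph{active} if $|r|\le k$ and, when it is nonlinear, $l\le k$. Let $\wh H(x,y)$ be the vector, indexed by the active moments, with coordinates
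\begin{align*}
\wh H_{j,r}(x,y)&=F_{j,r}(\wh m,\wt\vt)+\wh\omega(x)\,h_{j,r}(x,\wt\vt)^T(y-\wh m(x)),\\
\wh H^*_{l,r}(x,y)&=\wh\omega(x)\,e_r(x)\,\wh\chi_l(y-\wh m(x)),
\end{align*}
the second line being used in (A) only. Let $\wh D$ be the matrix with corresponding rows $-\partial_\vt F_{j,r}(\wh m,\wt\vt)$ and $0$. Denoting the pseudo-inverse by $+$, define
\[
\wh V=\frac1kI+\frac1N\sum_{i\in\cB_3}\wh H(Z_i)\wh H(Z_i)^T,\qquad
\wh\Sigma_k=(\wh D^T\wh V^{-1}\wh D)^+,\qquad G=\wh\Sigma_k\wh D^T\wh V^{-1},
\]
and $\wh\psi_k=G\wh H$.

\medskip\noindent\textit{The recursion.} Let $\wh\vt_n=0$ for $n\le16$. For $n>16$, define $k=k(n)$ by $4^{k+1}<n\le4^{k+2}$, so that generation $k$ is complete before time $n$. The estimator is the Robbins-Monro sequence
\begin{equation}\label{RM}
\wh\vt_n=\wh\vt_{n-1}+\frac1n\Big(\wt\vt_k+\wh\psi_k(Z_n)-\wh\vt_{n-1}\Big).
\end{equation}
The next two theorems are our main results.

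\begin{thm}\label{thclt}
In either framework, $\wh\vt_n\to\vt$ and $\wh\Sigma_k\to\Sigma$ almost surely. Moreover,
\begin{equation}\label{lin}
\sqrt n(\wh\vt_n-\vt)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_\PP(1)\ \xrightarrow{\ \mathcal L\ }\ \cN_d(0,\Sigma).
\end{equation}
\end{thm}

\begin{thm}\label{thlil}
In either framework, for every $w\in\R^d$,
\[
\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}w^T(\wh\vt_n-\vt)=\sqrt{w^T\Sigma w}\qquad\text{a.s.}
\]
Furthermore,
\[
\lim_{n\to\infty}\frac1{\log n}\sum_{i=1}^n(\wh\vt_i-\vt)(\wh\vt_i-\vt)^T=\Sigma\qquad\text{a.s.}
\]
\end{thm}

An estimator which is asymptotically linear with the efficient influence function is regular. The limit law of any other regular estimator is the convolution of its limit law with a probability measure \cite[Lemma 25.23 and Theorem 25.20]{vdV}. Theorems \ref{thbound}, \ref{thzero} and \ref{thclt} therefore give the following.

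\begin{cor}
Under the hypotheses of Theorem \ref{thbound}, the estimator of framework {\rm(A)} is regular and semiparametrically efficient. So is the estimator of framework {\rm(B)} if the noise is Gaussian. In either framework, if $f\notin W^{1,2}$, then $\sqrt n(\wh\theta_n-\theta)\to0$ in probability.
\end{cor}

For discontinuous shapes, the suboptimality of the rate $\sqrt n$ was anticipated by Arias-Castro and Zheng \cite[Section 6.5]{AZ}.

\begin{rem}
The data enter only through running sums, and the first $n$ steps cost $n(\log n)^{O(1)}$ operations. The algorithm stores $O(\log^2n)$ numbers in framework {\rm(B)}. In framework {\rm(A)} with $K$ of order $N^\kappa$, it stores $O(n^\kappa\log n)$ numbers. For shapes of bounded variation, any $\kappa\in(1/2,1)$ can be used.
\end{rem}

\section{THE SMOOTHNESS THRESHOLD}

When $g$ is unknown, the exponent in \Hyp5 cannot be lowered, even for off-line estimators and a known noise law.

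\begin{thm}\label{thlow}
Let $0<s<1/2$ and $\eps\sim\cN_p(0,I)$. For any sequence of estimators $T_n=T_n(Z_1,\dots,Z_n)$, there is a fixed triple $(f,g,\vt)$, satisfying \Hyp1, \Hyp3, \Hyp4 and $|f|_s<\infty$, under which $\sqrt n(T_n-\theta_2)$ is not tight.
\end{thm}

This theorem concerns the model without symmetry. We do not settle the boundary case $s=1/2$.

\section{COMPARISON OF THE VARIANCES}

Consider the setting of \cite{F}, that is framework (B) in the symmetric model with $f_1\ne0$. There, the asymptotic variances for $v_j$, for $a_j$ with $f_1$ unknown, and for $\theta_j$ with the best step, are the variances of
\[
\frac{Y_j}{g(X)},\qquad \frac{h_{j,1}(X,\vt)^TY}{f_1g(X)},\qquad \frac{e_{-1}(X-\theta_j)Y_j}{2\pi a_jf_1g(X)} .
\]
Write $Y=m(X)+\eps$. The parts due to $\eps$ are
\[
H_{j,0},\qquad H_{j,1}/f_1,\qquad (H_{j,-1}+a_jH_{1,-1})/(2\pi a_jf_1).
\]
By \eqref{D} and $f_{-1}=0$, they belong to the sets $\cA_w$ associated with $v_j$, $a_j$ and $\theta_j$. The parts due to $m(X)$ are uncorrelated with them. The third of these is centered and not identically zero. Hence \eqref{psi} shows that \emph{each diagonal entry of $\Sigma^B$ is at most the corresponding variance in \cite{F}, with strict inequality for every translation.}

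The gain can be large. The simulation of \cite{F} has $g=1$, standard Gaussian noise, $f(x)=\sum_{r=1}^5\cos(2\pi rx)$, $a_3=3$ and $v_3=-1$. Since
\[
2\sin(2\pi x)(3f(x)-1)=3\sin(12\pi x)+3\sin(10\pi x)-5\sin(2\pi x),
\]
we have $\E[\sin^2(2\pi(X-\theta_3))Y_3^2]=47/8$, while $\|f'\|_2^2=110\pi^2$. The formulas of \cite{F} and Remark \ref{remunif} give the following asymptotic variances for $\theta_3$.
\begin{center}
\begin{tabular}{ll}
\hline
Estimator of \cite{F}, step $1/n$ & $47/(8(6\pi-1))\approx0.33$\\
Estimator of \cite{F}, best step & $47/(72\pi^2)\approx0.066$\\
Estimator \eqref{RM}, symmetry not used & $1/(99\pi^2)\approx0.0010$\\
Estimator \eqref{RM}, symmetric model & $1/(990\pi^2)\approx0.00010$\\
\hline
\end{tabular}
\end{center}
With independent Laplace errors of variance one, the first two lines are unchanged and, in framework (A), the last two are halved. These are limiting values, and we make no claim about small samples.

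\section{PROOFS OF THE RESULTS ON THE INFORMATION BOUND}

From now on, $C$ and $c$ denote positive constants which may depend on the law of $Z$.

\subsection{Proof of Theorem \ref{thbound}}
We begin with two facts. First, integration by parts gives $\E[\rho(\eps)\ell(\eps)]=\E\nabla\rho(\eps)$ for every $C^1$ function $\rho$ with bounded gradient. Thus $\E\ell=0$, $\E[\eps\ell^T]=I$ and $\E[\chi_l\ell]=0$. Second, for a square integrable $\R^p$-valued function $z$,
\begin{equation}\label{char}
\int h_{j,r}^Tz=D_{j,r}t\ \text{ for all }(j,r)\quad\Longleftrightarrow\quad z=z_{t,\phi}\ \text{ for some }\phi\in\Phi .
\end{equation}
Indeed, $z_{t,0}$ satisfies the left side by \eqref{D}, so we may take $t=0$. The left side then says that $z_1\in\Phi$ and that $z_j(\cdot+\theta_j)$ and $a_jz_1$ have the same Fourier coefficients.

\medskip\noindent\textit{The tangent space.} For small $\delta$, consider the parameters $\vt+\delta t$, $f+\delta\phi$, $\mathfrak p(1+\delta b)$ and $g(1+\delta b_0)$. Here $\phi\in\Phi$ is a trigonometric polynomial, $b$ and $b_0$ are bounded, and $b(\eps)$, $b(\eps)\eps$ and $b_0(X)$ are centered. As $f\in W^{1,2}$, the regression function has $L^2$ derivative $z_{t,\phi}$ at $\delta=0$. The map $y\mapsto\sqrt{\mathfrak p}(\cdot-y)$ is Lipschitz and differentiable from $\R^p$ to $L^2(\R^p)$, and translations act continuously on $b\sqrt{\mathfrak p}$. By dominated convergence, the path is differentiable in quadratic mean with score
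\begin{equation}\label{score}
S=z_{t,\phi}(X)^T\ell(\eps)+b(\eps)+b_0(X).
\end{equation}
The closure $\mathcal T$ of these scores contains \eqref{score} for all $\phi\in\Phi$ and all square integrable $b$, $b_0$ obeying the same constraints.

By \eqref{char}, $\E[H_{j,r}S]=\int h_{j,r}^Tz_{t,\phi}=D_{j,r}t$. Also $\E[H^*_{l,r}S]=0$, the three terms vanishing because $\E[\chi_l\ell]=0$, $\int e_r=0$ and $\E\chi_l=0$. Since $w^T\psi$ lies in the closure of $\cA_w$, we obtain
\begin{equation}\label{grad}
\E[\psi S]=t .
\end{equation}
So $\psi=\psi^A$ is a gradient of $\vt$, and $\Sigma$ is invertible. It remains to show that $\varphi=w^T\psi$ belongs to $\mathcal T$ for every $w$.

\medskip\noindent\textit{Identification of $\varphi$.} Each $\E[H_\alpha|\eps]$ is linear in $\eps$. Hence $\E[\varphi|\eps]=y^T\Gamma^{-1}\eps$ for some $y\in\R^p$. By \eqref{psi}, $\varphi_1=\varphi-y^T\Gamma^{-1}\eps$ belongs to the tensor product $L^2_0(X)\otimes L^2_0(\eps)$ of the spaces of centered functions. It is orthogonal to every $H^*_{l,r}$, because $H^*_{l,r}\in\cA_0$ and $\E[H^*_{l,r}|\eps]=0$.

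The functions $e_r/g$, $r\ne0$, span a dense subspace of $L_0^2(X)$. The $\rho_l$ span a dense subspace of $L^2(\eps)$, by uniqueness of the Fourier transform. The map $\rho\mapsto\rho-\E\rho-\E[\rho\ell]^T\eps$ is a continuous projection onto $\{1,\ell_1,\dots,\ell_p\}^\perp$ which sends $\rho_l$ to $\chi_l$. Thus the closed span of the $H^*_{l,r}$ is $L_0^2(X)\otimes\{1,\ell_1,\dots,\ell_p\}^\perp$. It follows that $\varphi_1=z_0(X)^T\ell(\eps)$ with $z_0(X)$ centered.

With $z=z_0+y$, this reads $\varphi=S_z$, where
\[
S_z=z(X)^T\ell(\eps)+\bar z^T\big(\Gamma^{-1}\eps-\ell(\eps)\big).
\]
The last term is orthogonal to $1$ and to $\eps$, so it is an admissible $b(\eps)$. By \eqref{psi}, $\int h_{j,r}^Tz=\E[H_{j,r}\varphi]=D_{j,r}\Sigma w$. Then \eqref{char} gives $z=z_{\Sigma w,\phi}$ for some $\phi\in\Phi$, and $\varphi\in\mathcal T$.

This score has $b_0=0$. If the coordinates of $\eps$ are independent, its part $b$ is a sum of functions of single coordinates $\eps_j$, each orthogonal to $1$ and $\eps_j$. Hence $\varphi$ also lies in the tangent spaces of the smaller models of the statement.

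For every $z=z_{t,\phi}$, we have $\E S_z^2=Q(z)$ and, by \eqref{grad}, $\E[\psi S_z]=t$. The Cauchy-Schwarz inequality gives $Q(z)\ge t^T\Sigma^{-1}t$. Equality holds for $S_z=t^T\Sigma^{-1}\psi$, which proves \eqref{info}. Finally, for Gaussian noise $\ell=\Gamma^{-1}\eps$, so that $\E[\chi_l\eps]=0$. The nonlinear moments are then orthogonal to the linear ones, and $\psi^A=\psi^B$. \qed

\subsection{Proof of Theorem \ref{thzero}}
By assumption, $A_R=\sum_{|r|\le R}r^2f_r^2\to\infty$. Fix $j\ge2$ and put $\gamma_r=-rf_{-r}/(2\pi a_jA_R)$ for $0<|r|\le R$. Since $\sum_{|r|\le R}rf_rf_{-r}=0$, \eqref{D} gives $\sum\gamma_rD_{j,r}t=t_j^\theta$. By \Hyp1 and Parseval's identity,
\[
\E\Big(\sum\gamma_rH_{j,r}\Big)^2\le C\sum\gamma_r^2\le C/A_R\longrightarrow0 .
\]
We conclude by \eqref{psi}. \qed

\section{PROOFS OF THE ESTIMATION RESULTS}

We write $U_k=\tO(u_k)$ if, for some deterministic $c$, almost surely $|U_k|\le k^cu_k$ for all large $k$. Such bounds are uniform over the active indices. As there are $O(k^2)$ of them, the choice of vector and matrix norms is immaterial. We often use the following consequence of Markov's inequality and the Borel-Cantelli lemma. If $k^{O(1)}$ variables have conditional $L^1$ norms at most $u_k$, where $u_k$ is measurable for the conditioning $\sigma$-field, then they are all $\tO(u_k)$.

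Put $2\beta=\min(\kappa s,2s/(2s+1))$ in framework (A), and $\beta=1/2$ in framework (B). In both cases
\[
1/4<\beta\le1/2 .
\]
For a power of two $L$, let $\Pi_L$ be the operator of averaging over $L$ equal bins.

\subsection{The auxiliary estimates}

\begin{lem}\label{lemm}
Almost surely, $\|\wh m-m\|_2\to0$. Moreover,
\[
\|\wh m\|_\infty=\tO(1),\qquad \max_{|r|\le k}\Big|\int(\wh m-m)e_r\Big|=\tO(N^{-\beta}),\qquad \wt\vt-\vt=\tO(N^{-\beta}).
\]
In framework {\rm(A)}, we also have $\|\wh m-m\|_2=\tO(N^{-\beta})$.
\end{lem}

\begin{proof}
In framework (B), the $2k+1$ coefficients of $\wh m$ are unbiased with variance at most $C/N$. This gives the claims on $\wh m$.

In framework (A), we treat one coordinate of $m$ at a time. By \Hyp5,
\begin{equation}\label{approx}
\|m-\Pi_Lm\|_1\le L\int_{|h|\le1/L}\|m(\cdot+h)-m\|_1\,dh\le CL^{-s}.
\end{equation}
Let $m^g=\Pi_K(gm)/\Pi_Kg$. This function is bounded, and $m^g-\Pi_Km=\Pi_K(g(m-\Pi_Km))/\Pi_Kg$. Hence
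\[
\|m^g-m\|_2^2\le C\|m^g-m\|_1\le CK^{-s}.
\]

Consider one group, of size $M=\lfloor N/k\rfloor$, with bin counts $M_B$. By \eqref{K}, the probability that some bin is empty is at most $4^ke^{-ck^2}$. Given the bins of the observations, and when none is empty, the bin means are independent with means $m^g$ and variances at most $C/(M_B+1)$. Also $\E(M_B+1)^{-1}\le CK/M$. An orthonormal Haar coefficient is a combination of the bin means whose squared weights sum to $1/K$. By Chebyshev's inequality, it differs from the coefficient of $m^g$ by more than $\tau/2$ with probability at most $C/(M\tau^2)+4^ke^{-ck^2}\le C/k$.

For the median over the $k$ groups, this probability is at most $2^k(C/k)^{k/2}$, which remains summable after multiplication by $K$. So almost surely, for large $k$, all the medians are within $\tau/2$ of their targets. After thresholding, the error on a coefficient $\lambda$ of $m^g$ is then at most $2\min(\tau,|\lambda|)$. Summing over the levels gives $\|\wh m-m^g\|_\infty\le C\tau\sqrt K\le C$. By Parseval's identity, we also get
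\[
\|\wh m-m\|_2^2\le C\|m^g-m\|_2^2+C\sum_\lambda\min(\tau^2,\lambda^2),
\]
where $\lambda$ now runs over the Haar coefficients of $m$. The $L$ wavelets with support length $1/L$ have disjoint supports, are bounded by $\sqrt L$, and are orthogonal to $\Pi_Lm$. By \eqref{approx}, their coefficients satisfy $\sum|\lambda|\le CL^{1/2-s}$. Since $s>1/2$,
\[
\sum_\lambda\min(\tau^2,\lambda^2)\le\tau^2+\sum_{L=1,2,4,\dots}\min\big(L\tau^2,C\tau L^{1/2-s}\big)\le C\tau^{4s/(2s+1)} .
\]
Thus $\|\wh m-m\|_2=\tO(N^{-\beta})$.

We turn to the pilot, in both frameworks. The claim on $\wt v$ is clear. Let $S_R$ be the projection on the frequencies $0<|r|\le R$, and let $\delta_k=\|S_k(\wh m-m)\|_2=\tO(N^{-\beta})$. Put
\[
\Delta_R(b,t)=\big\|S_R\big(a_jf(\cdot+t-\theta_j)-bf\big)\big\|_2 .
\]
The square root of \eqref{contrast} differs from $\Delta_k(b,t)$ by at most $(1+|b|)\delta_k$. Comparing the minimizer with $b=a_j$ and the grid point nearest to $\theta_j$, we get, for $R\le k$,
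\begin{equation}\label{pilot}
\Delta_R(\wt a_j,\wt\theta_j)\le\Delta_k(\wt a_j,\wt\theta_j)\le Ck2^{-k}+(2+|a_j|+|\wt a_j|)\delta_k .
\end{equation}
Fix $R$ such that the integers $|r|\le R$ with $f_r\neq0$ have greatest common divisor $1$. Let $A=\|S_Rf\|_2^2$, $u=t-\theta_j$ and $\varrho(u)=A^{-1}\sum_{|r|\le R}f_r^2\cos(2\pi ru)$. Then
\[
\Delta_R(b,t)^2=A\big[(b-a_j\varrho(u))^2+a_j^2(1-\varrho(u)^2)\big].
\]
The equality $|\varrho(u)|=1$ forces $2ru\in\mathbb Z$ for all these integers $r$, hence $2u\in\mathbb Z$. But $u$ stays in a compact subset of $(-1/2,1/2)$, and $\varrho''(0)<0$. Therefore $1-\varrho(u)^2\ge cu^2$, and so $|b-a_j|+|u|\le C\Delta_R(b,t)$. Insert this in \eqref{pilot} and absorb the term $|\wt a_j-a_j|\delta_k$ in the left side.
\end{proof}

Let $\zeta=g\wh\omega$, which equals $1$ in framework (B). In framework (A) no rate is available for $\|\zeta-1\|_2$, because $g$ has no smoothness. The next lemma shows that the integrals we need are nevertheless small.

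\begin{lem}\label{lemw}
Almost surely, $1/C\le\zeta\le C$ for large $k$, and $\zeta\to1$ almost everywhere. Moreover, for $|r|\le k$,
\[
\int(\zeta-1)e_r=\tO(N^{-1/2}),\qquad \int(\zeta-1)e_r\,(m-\wh m)=\tO(N^{-2\beta}).
\]
\end{lem}

\begin{proof}
Only framework (A) needs a proof. Let $\pi_B=\int_Bg$, $\bar g=\Pi_Kg$ and $U_B=(N+1)\pi_B/(N_B+1)$. Then $\zeta=U_B\,g/\bar g$ on $B$. Since $N\pi_B\ge ck^3$, Chernoff's bound gives $\max_B|U_B-1|\to0$ a.s. By Lebesgue's differentiation theorem, $\bar g\to g$ almost everywhere. The first assertion follows.

For the binomial variable $N_B$ and $i\ge1$,
\[
\E U_B=1-(1-\pi_B)^{N+1},\qquad
\E\frac1{(N_B+1)\cdots(N_B+i)}\le\frac{\pi_B^{-i}}{(N+1)\cdots(N+i)} .
\]
Together with
\[
\frac1{(x+1)^2}\le\frac1{(x+1)(x+2)}+\frac3{(x+1)(x+2)(x+3)},\qquad x\ge0,
\]
this gives $\E U_B^2\le1+3/(N\pi_B)$ and $\operatorname{Var}U_B\le CK/N$. For $B'\ne B$, the variable $\E[U_{B'}|N_B]$ increases with $N_B$ while $U_B$ decreases. Hence $\operatorname{Cov}(U_B,U_{B'})\le0$.

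Let $\phi\in L^2$ be deterministic and $c_B=\int_B\phi g/\bar g$, so that $\int\zeta\phi=\sum c_BU_B$. Separating the positive and the negative $c_B$, we find
\[
\operatorname{Var}\int\zeta\phi\le2\sum_Bc_B^2\operatorname{Var}U_B\le C\|\phi\|_2^2/N .
\]
The function $g/\bar g-1$ is bounded and has integral zero on each bin. Thus, for any $\phi_0$ which is constant on bins,
\[
\Big|\E\int(\zeta-1)\phi\Big|\le C\|\phi-\phi_0\|_1+Ce^{-ck^3}\|\phi\|_1 .
\]
Consequently,
\begin{equation}\label{weight}
\E\Big|\int(\zeta-1)\phi\Big|\le C\big(N^{-1/2}\|\phi\|_2+\|\phi-\phi_0\|_1\big).
\end{equation}
As $\zeta$ depends on $\cB_2$ only, \eqref{weight} may be applied conditionally on $\cB_1$. For $\phi=e_r$, take $\phi_0=\Pi_Ke_r$. Then $\|\phi-\phi_0\|_\infty\le Ck/K$, and $\kappa>1/2$. For $\phi=e_r(m_j-\wh m_j)$, take $\phi_0=(\Pi_Ke_r)(\Pi_Km_j-\wh m_j)$. By \eqref{approx} and Lemma \ref{lemm}, the right side of \eqref{weight} is then $\tO(N^{-1/2-\beta}+K^{-1}+K^{-s})=\tO(N^{-2\beta})$.
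\end{proof}

In what follows, $H$ and $D$ collect the active $H_\alpha$ and $D_\alpha$. The symbol $P$ denotes integration over a new observation $Z$, all estimates being held fixed, and $\|\cdot\|_P$ is the associated $L^2$ norm.

\begin{lem}\label{lemH}
Let $R=0$ in framework {\rm(A)}, and $R_{j,r}=h_{j,r}(\cdot,\wt\vt)^T(m-\wh m)/g$ in framework {\rm(B)}. Then
\begin{gather}
\wh D-D=\tO(N^{-\beta}),\qquad \|\wh H-\zeta(X)H-R(X)\|_P=\tO(N^{-\beta}),\label{H1}\\
P\wh H=-D(\wt\vt-\vt)+\tO(N^{-2\beta}),\label{H2}\\
\wh V=k^{-1}I+P[\wh H\wh H^T]+\tO(N^{2/q-1}).\label{H3}
\end{gather}
Furthermore, $|\wh H(Z)|\le\Lambda_k(1+|\eps|)$, where $\Lambda_k=\tO(1)$ depends only on $\cB_1$ and $\cB_2$.
\end{lem}

\begin{proof}
An active $F_{j,r}(z,\vt')$ is an affine function of the Fourier coefficients of $z$ of orders $\pm r$. Near $\vt$, the coefficients of this affine function and their first two derivatives in $\vt'$ are $O(k^2)$. Lemma \ref{lemm} thus gives the bound on $\wh D-D$, as well as
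\begin{equation}\label{Fexp}
F_{j,r}(\wh m,\wt\vt)=\tO(N^{-\beta}),\qquad F_{j,r}(m,\wt\vt)=-D_{j,r}(\wt\vt-\vt)+\tO(N^{-2\beta}).
\end{equation}
In framework (A), given $\cB_1$, the estimates $\wh\mu_l$ and $\wh\nu_l$ have bias at most $Ck^2\|\wh m-m\|_1$ and variance at most $Ck^2/N$. Hence
\begin{equation}\label{munu}
|\wh\mu_l-\mu_l|+|\wh\nu_l-\nu_l|=\tO(N^{-\beta}).
\end{equation}
Now write $Y-\wh m(X)=\eps+(m-\wh m)(X)$ in the definition of $\wh H$. The function $\rho_l$ is $k$-Lipschitz, $h_{j,r}$ is $Ck$-Lipschitz in the parameter, and $\wh\omega$ is bounded for large $k$. So the second part of \eqref{H1} and the envelope bound follow from \eqref{Fexp}, \eqref{munu} and Lemma \ref{lemm}.

For a linear moment, we have exactly
\[
P\wh H_{j,r}=F_{j,r}(m,\wt\vt)+\int(\zeta-1)\,h_{j,r}(\cdot,\wt\vt)^T(m-\wh m).
\]
The coordinates of $h_{j,r}(\cdot,\wt\vt)$ are combinations of $e_{\pm r}$ with bounded coefficients. So \eqref{Fexp} and Lemma \ref{lemw} give \eqref{H2}. For a nonlinear moment, Taylor's formula gives, uniformly in $y\in\R^p$,
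\[
P\wh\chi_l(\eps+y)=(\mu_l-\wh\mu_l)+(\nu_l-\wh\nu_l)^Ty+O(k^2|y|^2).
\]
As $\eps$ is independent of $X$ and $\int e_r=0$, it follows that
\[
|P\wh H^*_{l,r}|\le|\mu_l-\wh\mu_l|\,\Big|\int(\zeta-1)e_r\Big|+C|\nu_l-\wh\nu_l|\,\|m-\wh m\|_2+Ck^2\|m-\wh m\|_2^2 ,
\]
which is $\tO(N^{-2\beta})$. This proves \eqref{H2}.

Finally, independent centered variables satisfy $\E|\sum W_i|^{q/2}\le2\sum\E|W_i|^{q/2}$, by \cite{vBE}. Given the first two blocks, each entry of $\wh V-k^{-1}I-P[\wh H\wh H^T]$ therefore has $L^{q/2}$ norm at most $C\Lambda_k^2N^{2/q-1}$. This proves \eqref{H3}.
\end{proof}

\begin{lem}\label{lemG}
Almost surely, $\wh\Sigma_k\to\Sigma$ and $\|\wh\psi_k-\psi\|_P\to0$. Moreover,
\[
P|\wh\psi_k|^q=\tO(1),\qquad b_k:=\wt\vt_k-\vt+P\wh\psi_k=\tO(N^{-2\beta}).
\]
\end{lem}

\begin{proof}
We argue on the almost sure event where the previous lemmas hold. For large $k$, the matrix $\wh D$ has full rank, since a fixed $d\times d$ submatrix converges to an invertible one. Then $G\wh D=I$ and $\wh\Sigma_k=G\wh VG^T$, and
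\[
w^T\wh\Sigma_kw=\min\{\gamma^T\wh V\gamma:\ \wh D^T\gamma=w\}.
\]
Fix a finitely supported $\gamma$ with $\sum\gamma_\alpha D_\alpha=w^T$. By correcting it on the $d$ rows of that submatrix, we obtain $\gamma_k\to\gamma$, with a fixed finite support, such that $\wh D^T\gamma_k=w$. For each fixed $\alpha$, we have $\|\wh H_\alpha-H_\alpha\|_P\to0$, by \eqref{H1}, Lemmas \ref{lemm} and \ref{lemw}, and dominated convergence. Hence \eqref{H3} gives $\gamma_k^T\wh V\gamma_k\to\E(\sum\gamma_\alpha H_\alpha)^2$. Also, \eqref{H3} implies $\wh V\ge P[\wh H\wh H^T]$ for large $k$. Taking the infimum over $\gamma$ and using \eqref{psi}, we get
\begin{equation}\label{upper}
\limsup_k\|w^T\wh\psi_k\|_P^2\le\limsup_kw^T\wh\Sigma_kw\le w^T\Sigma w .
\end{equation}
As $\wh V\ge k^{-1}I$, it follows that
\begin{equation}\label{G}
G=O(\sqrt k),\qquad I-GD=G(\wh D-D)=\tO(N^{-\beta}).
\end{equation}

By \eqref{psi}, $\psi$ is orthogonal to $R(X)$ and $P[H\psi^T]=D\Sigma$. So \eqref{H1} and \eqref{G} yield
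\[
P[\wh\psi_k\psi^T]=GD\Sigma+P\big[GH\,(\zeta(X)-1)\psi^T\big]+o(1).
\]
The middle term is zero in framework (B). In framework (A), $\|\zeta GH\|_P=\|\wh\psi_k\|_P+o(1)$ is bounded and $\zeta\ge1/C$, so that $\|GH\|_P$ is bounded. Since $\|(\zeta-1)\psi\|_P\to0$ by dominated convergence, the middle term tends to zero. Therefore $P[\wh\psi_k\psi^T]\to\Sigma$. Expanding the square and using \eqref{upper}, we obtain $\|w^T(\wh\psi_k-\psi)\|_P\to0$. Then $\wh\Sigma_k\ge P[\wh\psi_k\wh\psi_k^T]\to\Sigma$, and \eqref{upper} gives $\wh\Sigma_k\to\Sigma$.

The moment bound follows from \eqref{G} and the envelope of $\wh H$. Finally, by \eqref{H2}, \eqref{G} and Lemma \ref{lemm},
\[
b_k=(I-GD)(\wt\vt-\vt)+\tO(N^{-2\beta})=\tO(N^{-2\beta}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thclt} and \ref{thlil}}
Let $\cF_i=\sigma(Z_1,\dots,Z_i)$. Generation $k(i)$ is $\cF_{i-1}$-measurable. Put $\eta_i=\wh\psi_{k(i)}(Z_i)-P\wh\psi_{k(i)}$ for $i>16$, and $\eta_i=0$ otherwise. Solving \eqref{RM} gives
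\[
n(\wh\vt_n-\vt)=-16\vt+\sum_{i=17}^n(\eta_i+b_{k(i)}).
\]
Since $4^{k(i)}\ge i/16$ and $2\beta>1/2$, Lemma \ref{lemG} shows that, for some $c>0$,
\begin{equation}\label{dec}
\wh\vt_n-\vt=\frac1n\sum_{i=1}^n\eta_i+O(n^{-1/2-c})\qquad\text{a.s.}
\end{equation}

Fix $\delta>0$. In the sum $\sum_{16<i\le n}(\eta_i-\psi(Z_i))$, keep only the terms for which $\|\wh\psi_{k(i)}-\psi\|_P\le\delta$. This selection is predictable, so the result is a martingale with second moment at most $\delta^2n$. Almost surely, only finitely many terms have been removed. As $\delta$ is arbitrary, the full sum is $o_\PP(\sqrt n)$. Together with \eqref{dec} and the classical central limit theorem, this proves \eqref{lin}.

Similarly, for $c'$ large enough, multiplying $\eta_i$ by the indicator of $\{P|\wh\psi_{k(i)}|^q\le k(i)^{c'}\}$ changes only finitely many terms. By Lemma \ref{lemG}, the modified sequence $w^T\eta_i$ satisfies the hypotheses of Lemma \ref{lemmart} below with $\sigma^2=w^T\Sigma w$. The remainder in \eqref{dec} is $o(n^{-1/2})$ and square summable. This gives the law of the iterated logarithm, hence the almost sure convergence, and, by polarization, the quadratic strong law. The convergence of $\wh\Sigma_k$ is part of Lemma \ref{lemG}. \qed

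\section{PROOF OF THE NEGATIVE RESULT}

We prove Theorem \ref{thlow}. Let $\Xi$ be the set of triples $(u,g,\theta)$ such that
\[
u=\cos(2\pi\,\cdot)+w,\quad \|w\|_\infty\le\tfrac14,\quad |w|_s\le1,\qquad
\tfrac12\le g\le2,\quad\int g=1,\qquad \theta\in[\tfrac18,\tfrac15].
\]
It is closed in $L^1\times L^1\times\R$, hence complete. To a triple we associate the model with $f=u-\int u$, $v_j=\int u$, $a_j=1$ and $\theta_2=\dots=\theta_p=\theta$. As $f_1\neq0$, the required hypotheses hold. The law of $Z$ is continuous on $\Xi$ for the total variation distance. By Fatou's lemma, the sets
\[
\Xi_A=\big\{(u,g,\theta):\ \PP(\sqrt n|T_n-\theta|>A)\le1/4\ \text{ for all }n\big\}
\]
are closed.

Suppose that tightness holds at every point of $\Xi$. Then $\Xi=\bigcup_{A\in\mathbb N}\Xi_A$ and, by Baire's theorem, some $\Xi_A$ has an interior point $(u_0,g_0,\theta_0)$. By smoothing and shrinking $w$, we may assume that $u_0$ is smooth and satisfies its two constraints strictly. By averaging $g_0$ over dyadic bins and mixing it with $1$, we may assume that it is a dyadic step function with values in $(1/2,2)$. We may also assume $\theta_0<1/5$.

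\medskip\noindent\textit{Two families in $\Xi_A$.} As $s<1/2$, there are $\alpha\in(1/4,1/2)$ and $\gamma$ with $2-2\alpha<\gamma<\alpha/s$. Let $\Delta=n^{-\alpha}$, and let $K$ be a power of two of order $n^\gamma$. Then
\begin{equation}\label{rates}
\sqrt n\Delta\to\infty,\qquad n\Delta^4\to0,\qquad \Delta K^s\to0,\qquad n^2\Delta^2/K\to0 .
\end{equation}
Cut the circle into $K$ bins. For signs $\lambda=(\lambda_B)$, let $\sigma_\lambda$ equal $\lambda_B$ on the left half of $B$ and $-\lambda_B$ on its right half. For a small fixed $\delta>0$, put
\[
g_\lambda=g_0(1+\delta\sigma_\lambda),\qquad
u_\lambda=u_0+\big(u_0(\cdot+\Delta)-u_0\big)(1-\sigma_\lambda/\delta).
\]
For large $n$, $g_\lambda$ is a density with $\|g_\lambda-g_0\|_1=\delta$. The function $u_\lambda-u_0$ is bounded by $C\Delta$ and has total variation at most $C\Delta K$, so that $|u_\lambda-u_0|_s\le C\Delta K^s\to0$. Hence, for $\delta$ small and $n$ large, all the triples $(u_0,g_\lambda,\theta_0)$ and $(u_\lambda,g_\lambda,\theta_0+\Delta)$ lie in $\Xi_A$.

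Let $\PP_0$ and $\PP_1$ be the laws of the sample under these two families, when the signs are independent and uniform. For large $n$, the event $\{\sqrt n|T_n-\theta_0|\le A\}$ has probability at least $3/4$ under $\PP_0$ and at most $1/4$ under $\PP_1$. We reach a contradiction by showing that $\|\PP_0-\PP_1\|_{TV}\to0$.

\medskip\noindent\textit{Comparison of the mixtures.} The design has the same law under $\PP_0$ and $\PP_1$, and we condition on it. The signs remain independent, with means $\bar\lambda_B$, because the likelihood of the design factorizes over the bins. The conditional mean of $\sigma_\lambda(x)$ is $0$ if the bin of $x$ contains no design point. It is $\delta$ if $x$ is the only design point of its bin.

Let $X_i'=X_i-\theta_0-\Delta$ modulo $1$. Under $\PP_0$, the responses have law $\cN_{np}(M_0,I)$, where $M_0$ has entries $u_0(X_i)$ for the first curve and $u_0(X_i'+\Delta)$ for the others. Under $\PP_1$, their law is a mixture of the $\cN_{np}(M_\lambda,I)$, with entries $u_\lambda(X_i)$ and $u_\lambda(X_i')$. Let $\bar M$ be the conditional mean of $M_\lambda$.

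Let $n_B$ be the number of the $2n$ points $X_i$, $X_i'$ which fall in $B$. The points $X_i$ and $X_i'$ lie in different bins, and $g_\lambda\le2$. Thus $\E\sum_Bn_B(n_B-1)\le Cn^2/K$. By the conditional means just computed, $\bar M$ and $M_0$ agree at every entry whose point lies in a bin with $n_B=1$. Elsewhere they differ by at most $C\Delta$. Therefore
\begin{equation}\label{mean}
\E|\bar M-M_0|^2\le C\Delta^2n^2/K\longrightarrow0 .
\end{equation}
Next, $M_\lambda-\bar M=\sum_B(\lambda_B-\bar\lambda_B)w_B$, where the vectors $w_B$ have disjoint supports and $|w_B|^2\le C\Delta^2n_B$. Let $\lambda'$ be a conditionally independent copy of $\lambda$. The chi-square divergence of the mixture from $\cN_{np}(\bar M,I)$ satisfies
\[
1+\chi^2=\prod_B\E_{\lambda,\lambda'}\exp\Big(|w_B|^2(\lambda_B-\bar\lambda_B)(\lambda_B'-\bar\lambda_B)\Big)\le\exp\Big(8\sum_B|w_B|^4\Big),
\]
by Hoeffding's lemma for centered variables in $[-4,4]$. By \eqref{rates},
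\[
\E\sum_B|w_B|^4\le C\Delta^4(n+n^2/K)\longrightarrow0 .
\]
With \eqref{mean}, this shows that the conditional total variation distance tends to zero in probability. Its expectation is $\|\PP_0-\PP_1\|_{TV}$, which therefore tends to zero. \qed

\section{APPENDIX}

The following lemma is of a standard kind. We prove it because the conditional moments may grow and the limiting variance may vanish.

\begin{lem}\label{lemmart}
Let $M_n=\sum_{i\le n}\eta_i$ be a real martingale. Suppose that $\E[\eta_i^2|\cF_{i-1}]$ converges a.s. to a constant $\sigma^2\ge0$, and that $\E[|\eta_i|^q|\cF_{i-1}]\le C\log^c(i+1)$ for some $q\in(2,4]$. Then, almost surely,
\[
\limsup_{n\to\infty}\frac{\pm M_n}{\sqrt{2n\log\log n}}=\sigma,\qquad
\lim_{n\to\infty}\frac1{\log n}\sum_{i=1}^n\frac{M_i^2}{i^2}=\sigma^2 .
\]
\end{lem}

\begin{proof}
Fix $\gamma\in(1/q,1/2)$. Replace $\eta_i$ by $\eta_i1_{\{|\eta_i|\le i^\gamma\}}$ and center it conditionally. By the Borel-Cantelli lemma, only finitely many terms are truncated. The centering terms are $O(i^{-\gamma(q-1)}\log^ci)$, so their sum is $o(\sqrt n)$. The conditional variances still tend to $\sigma^2$. Stout's theorem \cite{St} gives the stated law of the iterated logarithm for any martingale with increments bounded by $2i^\gamma$, $\gamma<1/2$, and predictable variation a.s. equivalent to $\sigma^2n$, $\sigma>0$. If $\sigma=0$, add to $\eta_i$ an independent sign multiplied by $\delta$, apply the previous case, and let $\delta\to0$.

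Next, with $A_n=\sum_{i=2}^nM_{i-1}^2/(i(i-1))$, summing the increments of $M_i^2/i$ gives
\[
\frac{M_n^2}n+A_n=2\sum_{i=2}^n\frac{M_{i-1}\eta_i}i+\sum_{i=1}^n\frac{\eta_i^2}i .
\]
The first sum on the right is a martingale with predictable variation $O(A_n)$. By the strong law for martingales, it is $O(1)+o(A_n)$. A series of martingale differences converges a.s. when its conditional absolute moments of some order in $[1,2]$ are summable \cite[Theorem 2.17]{HH}. With the order $q/2$, this applies to $\sum(\eta_i^2-\E[\eta_i^2|\cF_{i-1}])/i$. So the second sum is $\sigma^2\log n+o(\log n)$. As $M_n^2/n=O(\log\log n)$, we get $A_n/\log n\to\sigma^2$, which is equivalent to the claim.
\end{proof}

\end{document}
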